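# Pairs of Instances Determine All Achievable Regret Guarantees in Contextual Pricing with Biased Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who holds a log from an earlier market can do very well on some instances only by doing badly on others. We determine this entire trade-off for linear contextual demand. Assign an arbitrary regret target to every instance. In fixed dimension and up to logarithmic factors, one policy meets all the targets if and only if every two of them can be met together. We reduce the latter condition to an explicit inequality. The result holds for price elasticity of any dimension, every distribution of bounded contexts, and every offline design, including singular ones. In dimension $d$ the loss is $O(d\log^{5/2}T)$ if the single policy receives a log that is $d$ times as informative. The factor $d$ in this loss is optimal, and a polynomial enlargement of the log is necessary. As consequences, every guarantee that relies on a bias bound has a fallback that is near-optimal simultaneously at all instances violating the bound. Moreover, on average over the direction of the shift, no bias bound is needed to attain the known-bias rate.

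## 1 Introduction

In contextual online pricing, a seller learns demand from the prices it charges. A historical log can replace costly experiments, but it may describe a market that has since changed.

Zhang, Zhu and Xie [1] formalized this problem. Given a bound $V$ on the parameter shift, they found the worst-case regret up to dimension factors. For scalar price elasticity they also obtained a bound in terms of a distance $\delta^2$ between historical and optimal prices. They left open what governs individual instances under general elasticity. When $V$ is unknown, they gave a policy that trades regret $T^{\alpha}$ on accurate logs against $T^{1-\alpha}$ in the worst case, without a lower bound for this trade-off.

These are all statements about the *regret profile* of a policy, the function that maps each instance to the regret incurred on it. We answer the question behind them: **which functions are regret profiles?**

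### 1.1 Main contributions

**Characterization.** We give an explicit condition on pairs of instances. Up to the stated factors, every target satisfying it is achievable (Theorem 1), and every policy's profile satisfies it (Theorem 2). The target needs no convexity, smoothness or symmetry. Hence two-point arguments are complete for minimax, instance-dependent and adaptive regret in this model (Corollary 1). Proposition 1 shows that dimension factors are unavoidable.

**Algorithm design and analysis.** Our *Lowest Budget First* (LBF) algorithm tries candidate markets in increasing order of their targets. It explores only as much as the current target permits.

**Robustness results.** Among policies that keep a given promise on a set of trusted instances, one is near-optimal at every other instance, up to an additive $\sqrt T$ (Corollary 2). For unknown $V$ we obtain an explicit instance-dependent bound and prove the exponents $(\alpha,1-\alpha)$ optimal. We also show that the polynomial price of adaptation vanishes on average over the shift direction (Corollary 3). Sparse shifts of constant size allow polylogarithmic regret (Corollary 4).

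| Work | Elasticity | Knowledge of the bias | Result |
|---|---|---|---|
| [2] | no contexts | unbiased | optimal $\delta^2$-dependent rate |
| [1, Thms. 1–2] | scalar | bound $V$ | $\delta^2$-dependent rate, matched for well-conditioned logs |
| [1, Thms. 3–4] | general | bound $V$ | worst-case rate |
| [1, Thm. 5] | general | none | one family of upper bounds |
| Theorems 1–2 here | general | arbitrary, or none | all achievable profiles |

*Table 1: Pricing with offline data, up to dimension and logarithmic factors.*

### 1.2 Related work

**Learning with biased logs.** Unbiased pricing logs are studied in [2, 3]. Biased logs are studied for finite-armed bandits in [4] and for linear bandits in [5, 6]. These works analyze particular guarantees, usually under a valid bias certificate.

**Online pricing.** The $\sqrt T$ barrier and its cause, prices at which two demand curves agree, go back to [7, 8, 9]. The contextual model follows [10]. Its dimension dependence is sharpened in [11, 12].

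**Regret frontiers and two-point bounds.** The closest precedent is Lattimore's characterization of achievable worst-case regrets against each arm of a finite-armed bandit [13]. Our profiles are indexed by all instances. In estimation, two-point moduli characterize minimax and adaptive rates for linear functionals [14, 15]. Their attainability in location models is studied in [16]. We know of no such characterization for pricing, even without contexts or logs.

Our ordering of candidates is in the spirit of Lepski's method [17], and our offline lower bound is a constrained risk argument in the spirit of [18]. We also borrow leverage-based queries [19] and the exponential-weights analysis of posterior sampling [20].

### 1.3 Notations

Let $T\ge3$, $L=\log T$ and $d=d_1+d_2$. We write $\wedge,\vee$ for minimum and maximum, $a_+=a\vee0$, and $\|v\|_A^2=v^\top Av$. Positive constants $c,C$ may change from line to line. They depend only on $\sigma$ and the bounds in Assumption 1.

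## 2 Problem setup and preliminaries

**Online model.** Contexts $z_t=(x_t,y_t)\in\mathcal X\times\mathcal Y\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$ are i.i.d. After seeing $z_t$, the seller charges $p_t$ and observes $D_t=D_\theta(z_t,p_t)+\epsilon_t$. Here $\theta=(\alpha,\beta)\in\Theta^\dagger$ and
$$D_\theta(z,p)=\theta^\top\phi(z,p),\qquad \phi(z,p)=(x,yp).$$

**Assumption 1.** The sets $\Theta^\dagger,\mathcal X,\mathcal Y$ are compact, with norms bounded by $S,x_{\max},y_{\max}$. On these sets, $0<l_\alpha\le\alpha^\top x\le u_\alpha$ and $0<l_\beta\le-\beta^\top y\le u_\beta$. Prices lie in $[l,u]$, where $l=l_\alpha/(2u_\beta)<u=u_\alpha/(2l_\beta)$.

The optimal price is $p_\theta(z)=-\alpha^\top x/(2\beta^\top y)\in[l,u]$. We impose no eigenvalue conditions.

**Offline data model.** The log has a fixed design $\Phi\in\mathbb R^{N\times d}$ with rows $\phi(\hat z_n,\hat p_n)^\top$. Its demands are $\hat D=\Phi\theta'+\hat\epsilon$, with $\theta'\in\Theta^\dagger$. Put $\hat\Sigma=\Phi^\top\Phi$ and $\lambda=\lambda_{\min}(\hat\Sigma)$. All noises are centered, $\sigma$-subgaussian, mutually independent and independent of the contexts. In the *Gaussian model* they are $\mathcal N(0,\sigma^2)$.

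**Pricing policies and performance metrics.** An *instance* is a pair $w=(\theta',\theta)$. The regret of a possibly randomized policy $\pi$ is its expected revenue shortfall,
$$R^\pi(w)=\mathbb E\sum_{t=1}^T(-\beta^\top y_t)\,\big(p_t-p_\theta(z_t)\big)^2\le CT.$$
A *target* is any function $B:\Theta^\dagger\times\Theta^\dagger\to[1,\infty]$. Infinite values encode prior knowledge. For example, a bias bound corresponds to setting $B=\infty$ when $\|\theta'-\theta\|>V$.

## 3 Achievable regret profiles

For online parameters $\theta,\tilde\theta$ and a budget $b\ge1$, define, with expectations over one context,
$$\rho=\mathbb E(p_\theta-p_{\tilde\theta})^2,\qquad g=\mathbb E\big[(D_\theta-D_{\tilde\theta})(z,p_\theta(z))^2\big],\qquad h_b=\mathbb E\big(|(\beta-\tilde\beta)^\top y|-b^{-1/2}\big)_+^2,$$
$$J_b(\theta,\tilde\theta)=g+h_b,\qquad \Gamma_b(\theta,\tilde\theta)=\frac{\rho(\theta,\tilde\theta)}{1/T+J_b(\theta,\tilde\theta)}.\tag{1}$$

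A seller who must keep regret below $b$ under $\theta$ has to price near $p_\theta$. Those prices reveal $\tilde\theta$ at rate $g$, and affordable experiments add $h_b$. The two markets therefore stay confused for about $(1/T+J_b)^{-1}$ periods, each costing $\rho$.

The distance $\delta^2$ of [1] is a special case. Take $d_2=1$, let $\hat p=\hat A^\top x/y$ be their fitted historical policy, and set $\tilde\theta=\theta+a(-\hat A,1)$. Then $g=a^2\mathbb E[y^2(p_\theta-\hat p)^2]$, which is of order $a^2\delta^2$.

The log separates $w=(\theta',\theta)$ from $\tilde w=(\tilde\theta',\tilde\theta)$ by $\omega(w,\tilde w)=\|\theta'-\tilde\theta'\|_{\hat\Sigma}/\sigma$.

**Definition.** Let $\kappa\in(0,1]$. A target $B$ is *$\kappa$-feasible* if, for all $w,\tilde w$ with finite targets and all $s,\tilde s\ge0$ with $s+\tilde s=\sqrt\kappa\,\omega(w,\tilde w)$,
$$\Gamma_b(\theta,\tilde\theta)\le b\vee\tilde b,\qquad\text{where } b=B(w)e^{s^2/2},\quad \tilde b=B(\tilde w)e^{\tilde s^2/2}.\tag{2}$$

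The exponentials reflect that a log lying $s$ standard deviations from its mean is rare, so more regret can be afforded after seeing it. Taking $\kappa<1$ amounts to replacing $\hat\Sigma$ by $\kappa\hat\Sigma$.

### 3.1 The LBF algorithm: upper and lower regret bounds

A *net* of a set means a maximal $(1/T)$-separated subset. The constants $\gamma,\eta,C_1,C_2$ are fixed in Appendix B.

**Algorithm 1 (LBF).** *Input:* the log, a target $B$, and $\kappa$.

1. Let $\hat\theta$ be an offline least-squares estimate and $m(\theta')=\|\hat\theta-\theta'\|_{\hat\Sigma}/\sigma$. For $1\le j\le\lceil\log_2T\rceil$, set
$$\Theta_j=\{\theta:\ B(\theta',\theta)\,e^{\kappa m(\theta')^2/2}<2^j\text{ for some }\theta'\}.$$
Take nets $\mathcal N_j$ of $\Theta_j$ and $\mathcal N$ of $\Theta^\dagger$.
2. For each nonempty $\Theta_j$ in increasing order, run *stage $j$*. Restart the period count, and set $r=\gamma2^{-j/2}$, $G=I_{d_2}$, $f=0$. In period $t$:
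   - Draw $\theta_t\in\mathcal N_j$ from $\mu_t(\theta)\propto\exp(-\eta\sum_{i<t}\ell_i(\theta))$, and observe $z_t$.
   - If $y_t^\top G^{-1}y_t>r^2/(C_1L)$, *probe*. Draw a uniform sign $\varsigma_t$ and charge $\frac{l+u}2+\varsigma_t\frac{u-l}2$. Add $y_ty_t^\top$ to $G$ and $\frac{2\varsigma_tD_t}{u-l}y_t$ to $f$. Set $\psi_t\equiv0$.
   - Otherwise charge $p_{\theta_t}(z_t)$. Let $\hat\nu_t$ be the projection of $y_t^\top G^{-1}f$ onto $[-u_\beta,-l_\beta]$. Set $\psi_t(\theta)=(|\beta^\top y_t-\hat\nu_t|-r)_+^2$.
   - Set $\ell_t(\theta)=(D_t-D_\theta(z_t,p_t))^2+\psi_t(\theta)$. End the stage if
   $$\sum_{i\le t}\ell_i(\theta_i)-\min_{\theta\in\mathcal N}\sum_{i\le t}\ell_i(\theta)>C_2dL.\tag{3}$$
3. If all stages have ended, charge $l$.

The probes measure slopes to accuracy $2^{-j/2}$, which supplies the evidence $h_{2^j}$ against all alternatives at once. Rule (3) keeps the total evidence accumulated in a stage below $CdL$. Inequality (2) then converts that evidence bound into a regret bound.

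**Theorem 1.** Under Assumption 1, let $B$ be $\kappa$-feasible and let $\pi$ be Algorithm 1. For every instance $w_*$,
$$R^\pi(w_*)\le\begin{cases}C\,dL^2\,B(w_*)&\text{if }\kappa=1/d,\\ C\,dL^{2+d/2}\,B(w_*)&\text{if }\kappa=1.\end{cases}$$
More generally, let $B$ be any target and $M\ge B(w_*)$. Suppose (2) holds for $\tilde w=w_*$ and every $w$ with finite target, with $M$ in place of $B(\tilde w)$. Then the same bounds hold with $M$ in place of $B(w_*)$.

The algorithm does not use the context distribution, except through any dependence built into $B$.

**Lower bound.** The same condition is necessary.

**Theorem 2.** Under Assumption 1, let the online noise be $\mathcal N(0,\sigma^2)$ and the offline noise $\mathcal N(0,\sigma^2/\kappa)$. For every policy $\pi$, the target $C\sqrt L\,(1+R^\pi)$ is $\kappa$-feasible.

### 3.2 The two-point principle

**Corollary 1.** In the Gaussian model, suppose that for every two instances some policy has regret at most $B$ on both. Then one policy has regret at most $\Lambda B$ on all instances, where
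$$\Lambda=C\,dL^{(d+5)/2}.$$
If the pairwise policies exist even with offline noise variance $d\sigma^2$, the factor improves to $C\,dL^{5/2}$.

*Proof.* Apply Theorem 2 to each pair's policy. By Lemma 1(c), $C\sqrt L\,B$ is $1$-feasible in the first case and $(1/d)$-feasible in the second. Apply Theorem 1. ∎

In particular, the minimax regret over *any* set of instances is at most $\Lambda$ times one plus the supremum of its two-instance minimax regrets.

General bandits do not behave this way. Take three arms and three instances, with arm $i$ worse than the others by $T^{-1/2}$ in instance $i$. Any two instances share an optimal arm, yet the three together force regret of order $\sqrt T$.

**Proposition 1.** For $d\ge3$ there are Gaussian models, with absolute constants in Assumption 1, having the following properties.

(a) If $T\ge d^2$, the target $B\equiv1$ is $\kappa$-feasible for all $\kappa$, but every policy has regret at least $cd$ on some instance.

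(b) If $T\ge16$ and $CL/\sqrt d\le\kappa\le1$, there is a $\kappa$-feasible target such that every policy has regret at least $c\sqrt T-1$ on some instance with target $1$.

By (a), the leading factor $d$ in Theorem 1 is optimal. By (b), a loss polynomial in $d$ and $L$ requires $\kappa$ to decrease polynomially with $d$.

## 4 Robustness

Suppose the seller promises regret at most $B_0\ge1$ on a set $W_0$ of trusted instances, such as those obeying a conjectured bias bound. Let $\Pi_0$ be the set of policies that keep this promise, and assume it is nonempty.

**Corollary 2.** In the Gaussian model, one policy $\pi$ satisfies $R^\pi\le\Lambda B_0$ on $W_0$ and
$$R^\pi(w)\le\Lambda\Big(\sqrt T+\inf_{\pi'\in\Pi_0}R^{\pi'}(w)\Big)\qquad\text{for every }w\notin W_0.$$

The competitor $\pi'$ may be tailored to $w$. The additive $\sqrt T$ cannot be removed in general, as $W_0=\emptyset$ shows.

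The next result is explicit and uses no knowledge of the bias or the context distribution. From now on $V=\|\theta'-\theta\|$ denotes the true bias. Let
$$F(V)=\sqrt T\wedge(V^2T+dT/\lambda),\qquad 1/0=\infty.$$
Up to dimension factors, $F$ is the known-bias minimax rate of [1].

**Corollary 3.** Fix $Q\in[1,\sqrt T]$. Run LBF with $\kappa=1/d$ and $B=A(Q+F(V))$, where $A$ is a large constant.

(a) On every instance,
$$R^\pi(\theta',\theta)\le CdL^2\Big[Q+F(V)+\min\Big\{V^2T,\ \frac TQ,\ \frac1{J_Q(\theta',\theta)}\Big\}\Big].$$

(b) Take $Q=1$, and let $U$ be uniform on the unit sphere. Whenever the sphere of radius $V$ around $\theta'$ lies in $\Theta^\dagger$,
$$\mathbb E_U\,R^\pi(\theta',\theta'+VU)\le Cd^{3/2}L^2\,(1+F(V)).$$

(c) In the Gaussian model, let $\pi'$ be any policy with $R^{\pi'}(\theta',\theta')\le Q$. If $\theta=\theta'+a(\alpha',2\beta')\in\Theta^\dagger$ and $0<a\le c/\sqrt Q$, then $R^{\pi'}(\theta',\theta)\ge ca^2T-2Q$.

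Taking $a$ of order $Q^{-1/2}$ in (c) shows that the exponents $(\alpha,1-\alpha)$ in [1] are optimal at every interior $\theta'$, however large the log. Part (a) confines this extra cost to shifts that are nearly invisible at the old optimal prices. Part (b) shows that such shifts are rare. For every magnitude $V$ simultaneously, one policy attains the known-bias rate on average.

Large shifts can also leave a log useful.

**Corollary 4.** Let $d_2=1$, $\lambda>0$ and $\lambda_x=\lambda_{\min}(\mathbb Exx^\top)>0$. Let $W$ consist of the instances in which

- $\theta-\theta'$ has at most $q$ nonzero coordinates, and
- $(\alpha,2\beta)$ retains at least a fraction $\tau\in(0,1]$ of its norm after any $2q$ coordinates are deleted.

Then one policy has regret at most $CdL^2\tau^{-2}(1/\lambda_x+dT/\lambda)$ on $W$.

For $\lambda\ge T$ this is polylogarithmic in $T$, although the locations and sizes of the shifts are unknown.

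## 5 Conclusion

For linear contextual demand, the pairwise inequality (2) decides which regret guarantees a biased log can support, up to the stated factors. The result is information-theoretic: LBF uses nets of size exponential in $d$, and the converse assumes Gaussian noise. Efficient algorithms for structured targets, the best order of $\kappa$ between $1/d$ and $1/\sqrt d$, and nonlinear demand remain open.

## References

[1] Y. Zhang, R. Zhu, Q. Xie. Contextual online pricing with (biased) offline data. arXiv:2507.02762, 2025.

[2] J. Bu, D. Simchi-Levi, Y. Xu. Online pricing with offline data: Phase transition and inverse square law. ICML, 2020.

[3] C. W. S. Zhai. *Advancements in Management Science*. PhD thesis, MIT, 2024.

[4] W. C. Cheung, L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. arXiv:2405.02594.

[5] Z. Han, R. Lin, Z. Ding, J. Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016.

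[6] K. Zhou, Z. Wu, B. Li, W. Chen, F. Kong. Hybrid linear bandits with biased offline data. arXiv:2612.40103.

[7] J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Oper. Res.*, 2012.

[8] J. M. Harrison, N. B. Keskin, A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Manag. Sci.*, 2012.

[9] N. B. Keskin, A. Zeevi. Dynamic pricing with an unknown demand model. *Oper. Res.*, 2014.

[10] G.-Y. Ban, N. B. Keskin. Personalized dynamic pricing with machine learning. *Manag. Sci.*, 2021.

[11] Z. Zhao, F. Jiang, Y. Yu. Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.

[12] J. Chai, Y. Duan, J. Fan, K. Wang. Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

[13] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

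[14] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[15] T. T. Cai, M. Low. On adaptive estimation of linear functionals. *Ann. Statist.*, 2005.

[16] S. Compton, G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[17] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[18] L. Brown, M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.

[19] N. Cesa-Bianchi, C. Gentile, F. Orabona. Robust bounds for classification via selective sampling. ICML, 2009.

[20] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

[21] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A. Preliminaries

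We use three standard facts [21].

- **Maximal inequality.** A nonnegative supermartingale started at $1$ ever exceeds $T^2$ with probability at most $T^{-2}$.
- **Bretagnolle–Huber.** $\int\min(dP,d\tilde P)\ge\frac12e^{-\mathrm{KL}(P,\tilde P)}$.
- **Elliptical potential.** If $G_0=I$ and $G_i=G_{i-1}+y_iy_i^\top$, then $\sum_{i\le n}(1\wedge y_i^\top G_{i-1}^{-1}y_i)\le2\log\det G_n$.

By a volume argument, every net has at most $(1+2ST)^d\le e^{CdL}$ points.

To make LBF measurable for arbitrary $B$, replace the finite part of the graph of $B$ by a countable dense subset. Then build the nets greedily along an enumeration. The proof is unaffected, since it only needs the true parameter to lie in the closure of some $\Theta_k$.

**Lemma 1.**

(a) $|p_\theta(z)-p_{\tilde\theta}(z)|\le C\|\theta-\tilde\theta\|$.

(b) $\Gamma_b\le T\rho\le CT$, and
$$\Gamma_b\le C+\frac{C}{b(1/T+J_b)}\le C(1+T/b).$$
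In particular, $\Gamma_b\le b$ when $b\ge C\sqrt T$.

(c) The inequality $\Gamma_b\le b\vee\tilde b$ is preserved when $b$ or $\tilde b$ increases. Thus (2) extends to larger targets and to $s+\tilde s\ge\sqrt\kappa\,\omega$.

*Proof.* The first-order conditions for the two optimal prices give
$$2\tilde\beta^\top y\,(p_\theta-p_{\tilde\theta})=(D_{\tilde\theta}-D_\theta)(z,p_\theta)+(\tilde\beta-\beta)^\top y\,p_\theta.$$
This proves (a). It also gives $\rho\le C(J_b+1/b)$, which proves (b). For (c), $h_b$ is nondecreasing in $b$, so $\Gamma_b$ is nonincreasing. ∎

## Appendix B. Proof of Theorem 1

Write $w_*=(\theta_*',\theta_*)$. We first deduce the theorem from the following lemma.

**Lemma 2.** Fix the log and $k\le\lceil\log_2T\rceil$. Suppose $\theta_*$ lies in the closure of $\Theta_k$ and
$$\Gamma_{2^j}(\theta,\theta_*)\le2^k\qquad\text{for all }j\le k,\ \theta\in\Theta_j.\tag{4}$$
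Then the conditional regret of LBF is at most $C2^kdL^2$.

Let $M<\infty$ be as in the theorem; for a feasible target take $M=B(w_*)$. Put $\tilde s=\sqrt\kappa\,m(\theta_*')$ and $\tilde b=Me^{\tilde s^2/2}$.

Suppose $\tilde b<T$, and let $k$ be the least integer with $2^k>\tilde b$. Then $\theta_*$ lies in the closure of $\Theta_k$. Take $j\le k$ and $\theta\in\Theta_j$, with witness $\theta'$. Put $w=(\theta',\theta)$, $s=\sqrt\kappa\,m(\theta')$ and $b=B(w)e^{s^2/2}<2^j$. The triangle inequality gives $s+\tilde s\ge\sqrt\kappa\,\omega(w,w_*)$. By Lemma 1(c),
$$\Gamma_{2^j}(\theta,\theta_*)\le\Gamma_b(\theta,\theta_*)\le b\vee\tilde b\le2^k.$$
So Lemma 2 applies. If $\tilde b\ge T$, we use the trivial bound $CT$. Together these give
$$R^\pi(w_*)\le CdL^2M\;\mathbb E\big[T\wedge e^{\kappa m(\theta'_*)^2/2}\big].$$

Now $m(\theta_*')=\|\zeta\|$, where $\zeta$ lists the inner products of $\hat\epsilon/\sigma$ with an orthonormal basis of the range of $\Phi$. This vector has dimension at most $d$ and satisfies $\mathbb Ee^{v^\top\zeta}\le e^{\|v\|^2/2}$. For an independent standard Gaussian vector $Z$ and $0\le a<1$,
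$$\mathbb Ee^{a\|\zeta\|^2/2}=\mathbb Ee^{\sqrt aZ^\top\zeta}\le\mathbb Ee^{a\|Z\|^2/2}\le(1-a)^{-d/2}.$$
For $a=\kappa=1/d$ this is at most $2$, since $d\ge2$. For $\kappa=1$, use $T\wedge e^v\le T^{1/L}e^{(1-1/L)v}$ and $a=1-1/L$ to obtain the factor $eL^{d/2}$. ∎

### B.1 Proof of Lemma 2

Fix a stage $j\le k$ and condition on the history at its start. Imagine that it continues to the horizon regardless of (3). The actual stage is an initial segment of this process.

Let $\mathbb E_t$ denote expectation given the periods before $t$. Define
$$\Delta_\theta=D_\theta-D_{\theta_*},\qquad \nu_\theta(z)=(\beta-\beta_*)^\top y,$$
$$Y_t(\theta)=\Delta_\theta(z_t,p_t)^2+\psi_t(\theta),\qquad X_t(\theta)=\ell_t(\theta)-\epsilon_t^2=Y_t(\theta)-2\epsilon_t\Delta_\theta(z_t,p_t),$$
$$K_t=\mathbb E_tY_t(\theta_t),\qquad I_t=\mathbb E_t\sum_\theta\mu_t(\theta)Y_t(\theta),\qquad \bar\rho_t=\sum_\theta\mu_t(\theta)\rho(\theta,\theta_*).$$
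Thus $K_t$ evaluates the candidate that was played, and $I_t$ evaluates an independent one. We have $0\le Y_t\le\bar Y$ for a constant $\bar Y$. Set $\eta=\min\{1/(4\sigma^2),1/(2\bar Y)\}$. The constant $\gamma\le1/2$ is chosen in Step 4.

**Step 1: Probes.** For $C_1\ge1$, each probe contributes at least $r^2/(C_1L)$ to the elliptical potential, which is at most $CdL$. So the stage has at most $CC_1\gamma^{-2}2^jdL^2$ probes.

In a probe, $2\varsigma_tD_t/(u-l)=\beta_*^\top y_t+\xi_t$, where
$$\xi_t=\frac{2\varsigma_t}{u-l}\Big(D_{\theta_*}\big(z_t,\tfrac{l+u}2\big)+\epsilon_t\Big).$$
The probe times depend only on the contexts. Given the contexts, the $\xi_t$ are therefore independent, centered and $C$-subgaussian. Summing over earlier probes,
$$y_t^\top G^{-1}f-\beta_*^\top y_t=\sum_iy_t^\top G^{-1}y_i\,\xi_i-y_t^\top G^{-1}\beta_*.$$
The sum is $C\|y_t\|_{G^{-1}}$-subgaussian. The last term is at most $S\|y_t\|_{G^{-1}}$ in absolute value.

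Call a non-probe context *bad* if $|\hat\nu_t-\beta_*^\top y_t|>r$, and *regular* otherwise. For a large constant $C_1$, independent of $\gamma$, the context $z_t$ is bad with probability at most $T^{-4}$. By Markov's inequality and a union bound, with probability at least $1-2T^{-2}$,
$$\text{no }z_t\text{ is bad, and }\ \mathbb E_t\mathbf 1\{z_t\text{ is bad}\}\le1/T\ \text{ for all }t.\tag{5}$$
On regular contexts,
$$\psi_t(\theta)\ge(|\nu_\theta|-2r)_+^2,\qquad\text{so}\qquad|\nu_\theta|\le\sqrt{\psi_t(\theta)}+2r.\tag{6}$$

**Step 2: Concentration.** Averaging over $\epsilon_t$ alone and using the choice of $\eta$,
$$\mathbb Ee^{-\eta X_t}\le e^{-\eta Y_t/2}\le1-\eta Y_t/4,\qquad \mathbb Ee^{\eta X_t}\le e^{3\eta Y_t/2}\le1+3\eta Y_t.$$
Write $S_n(\theta)=\sum_{t\le n}X_t(\theta)$ and $\hat S_n=\sum_{t\le n}X_t(\theta_t)$. With sums over $t\le n$, the following are supermartingales started at $1$:
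$$e^{-\eta\hat S_n+\frac\eta4\sum K_t},\qquad e^{\eta\hat S_n-3\eta\sum K_t},\qquad \frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}e^{-\eta S_n(\theta)},$$
$$\frac{e^{\frac\eta4\sum I_t}}{|\mathcal N_j|}\sum_{\theta\in\mathcal N_j}e^{-\eta S_n(\theta)},\qquad e^{\eta S_n(\theta^\circ)-\frac{3\eta}2\sum Y_t(\theta^\circ)}\quad(\theta^\circ\text{ fixed}).$$
For the fourth, the ratio of consecutive sums over $\mathcal N_j$ equals $\sum_\theta\mu_t(\theta)e^{-\eta X_t(\theta)}$.

Apply the fifth to a point $\theta^\circ\in\mathcal N$ within $1/T$ of $\theta_*$. If $j=k$, apply it also to such a point of $\mathcal N_k$. Under (5), these points have $Y_t(\theta^\circ)\le C/T^2$.

The maximal inequality now gives an event $\mathcal E$ of probability at least $1-8T^{-2}$. On it, (5) holds and, for all $n$,
$$\tfrac14\sum_{t\le n}K_t-CL\ \le\ \hat S_n-\min_{\mathcal N}S_n\ \le\ 3\sum_{t\le n}K_t+CdL,\tag{7}$$
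$$\sum_{t\le n}I_t\le CdL\qquad\text{if }j=k.\tag{8}$$
The middle term of (7) is the statistic in (3). Steps 3 and 4 take place on $\mathcal E$.

**Step 3: Evidence controls price error.** The integrand of $J_{2^j}(\theta,\theta_*)$ is
$$\Delta_\theta(z,p_\theta)^2+(|\nu_\theta|-2^{-j/2})_+^2.$$
Compare it with the mean of $Y_t(\theta_t)$ given $\theta_t=\theta$ and $z_t=z$.

- On a probe context, that mean is $\Delta_\theta(z,\frac{l+u}2)^2+\nu_\theta^2(u-l)^2/4$. This is at least a constant times the integrand.
- On a regular context, it is at least the integrand, by (6) and $2r\le2^{-j/2}$.
- Bad contexts have mass at most $1/T$, and the integrand is bounded.

Hence $\sum_\theta\mu_t(\theta)J_{2^j}(\theta,\theta_*)\le C(K_t+1/T)$. By (4),
$$\bar\rho_t\le C_32^k(K_t+1/T),\tag{9}$$
where $C_3$ does not depend on $\gamma$ or $C_2$.

**Step 4: Stage $k$ never ends.** Probe contexts contribute equally to $K_t$ and $I_t$. On a regular context, let $\theta,\vartheta$ be independent draws from $\mu_t$. Since $\Delta_\theta$ is affine in price with slope $\nu_\theta$, (6) gives
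$$\Delta_\theta(z,p_\theta)^2\le3\Delta_\theta(z,p_\vartheta)^2+3(u-l)^2\psi_t(\theta)+12r^2(p_\theta-p_\vartheta)^2.$$
The mean of $(p_\theta-p_\vartheta)^2$ is at most $4\bar\rho_t$. Therefore
$$K_t\le C(I_t+1/T)+48r^2\bar\rho_t.$$
For $j=k$, (9) bounds the last term by $48\gamma^2C_3(K_t+1/T)$. Choose $\gamma^2=\min\{1/4,\,1/(96C_3)\}$. Then $K_t\le C(I_t+1/T)$.

By (7) and (8), the statistic in (3) stays below $CdL$, with $C$ independent of $C_2$. Choose $C_2$ larger than this constant. Stage $k$ then never ends on $\mathcal E$.

**Step 5: Summation.** Let $n$ be the actual length of stage $j\le k$. Condition (3) fails at time $n-1$. On $\mathcal E$, the left inequality of (7) and $K_n\le\bar Y$ give $\sum_{t\le n}K_t\le CdL$. By (9),
$$\sum_{t\le n}\bar\rho_t\le C2^kdL.$$
Off $\mathcal E$ this sum is at most $CT$.

The event $\{t\le n\}$ is determined before period $t$. So the expected regret from non-probe periods is at most $u_\beta\mathbb E\sum_{t\le n}\bar\rho_t\le C2^kdL$. Probes add $C2^jdL^2$.

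Summing over $j\le k\le CL$ gives $C2^kdL^2$. Periods after stage $k$ occur with probability at most $8T^{-2}$ and add at most $C$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 3.** With Gaussian online noise, let a randomized policy without a log have regrets $R,\tilde R$ under $\theta,\tilde\theta$. If $b\ge1\vee R$, then
$$\Gamma_b(\theta,\tilde\theta)\le C(1+R+\tilde R).$$

*Proof.* Let $n=\lfloor(1/T+J_b)^{-1}\rfloor\le T$. If $n=0$, then $\Gamma_b\le\rho\le C$. Otherwise $\Gamma_b\le2n\rho$.

With $\Delta=D_{\tilde\theta}-D_\theta$, every $p\in[l,u]$ satisfies
$$|\Delta(z,p)|\le|\Delta(z,p_\theta)|+(u-l)\big(|(\beta-\tilde\beta)^\top y|-b^{-1/2}\big)_++b^{-1/2}|p-p_\theta|.$$
The laws of the first $n$ periods, including the policy's random seed, therefore satisfy
$$\mathrm{KL}(P,\tilde P)=\frac1{2\sigma^2}\mathbb E_\theta\sum_{t\le n}\Delta(z_t,p_t)^2\le C(nJ_b+R/b)\le C.$$

Each history before a period $t\le n$ determines a price function $p(\cdot)$. Over the fresh context,
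$$\mathbb E(p-p_\theta)^2+\mathbb E(p-p_{\tilde\theta})^2\ge\rho/2.$$
Integrate against the minimum of the two history laws, which has mass at least $c$ by Bretagnolle–Huber. Summing over $t\le n$ gives $R+\tilde R\ge cn\rho$. ∎

Now let $B=C_0\sqrt L\,(1+R^\pi)$ with $C_0$ large, and fix $w,\tilde w,s,\tilde s$ as in (2). If $s\vee\tilde s>\sqrt{2L}$, then $b\vee\tilde b\ge C_0T\ge\Gamma_b$. If $\omega=0$, the log has the same law under both instances, and Lemma 3 applies directly.

Otherwise, let $v$ be the unit vector along $\Phi(\tilde\theta'-\theta')$, and set
$$\xi=\sqrt\kappa\,v^\top(\hat D-\Phi\theta')/\sigma.$$
Then $\xi\sim\mathcal N(0,1)$ under $w$ and $\xi\sim\mathcal N(s+\tilde s,1)$ under $\tilde w$. The part of $\hat D$ orthogonal to $v$ is independent of $\xi$ and has the same law under both instances. Fixing $\xi$ thus yields one randomized policy without a log. Call its regrets $R_\xi$ and $\tilde R_\xi$.

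On the interval $I=[s,s+L^{-1/2}]$ we have $\xi^2\le s^2+4$ and $(\xi-s-\tilde s)^2\le\tilde s^2+1$. Bounding the two Gaussian densities from below gives
$$\frac1{|I|}\int_I(1+R_\xi)\,d\xi\le\frac{Cb}{C_0},\qquad \frac1{|I|}\int_I(1+\tilde R_\xi)\,d\xi\le\frac{C\tilde b}{C_0}.$$
By Markov's inequality, at some $\xi\in I$ both integrands are at most three times these bounds. For large $C_0$ we have $b\ge1+R_\xi$ there. Lemma 3 then gives
$$\Gamma_b\le C(b+\tilde b)/C_0\le b\vee\tilde b.\qquad∎$$

## Appendix D. Proofs of the robustness results

### D.1 Proof of Corollary 2

For a large constant $A$, set $B=A\sqrt L\,B_0$ on $W_0$. Elsewhere set
$$B(w)=A\sqrt L\,\Big(\sqrt T+\inf_{\pi'\in\Pi_0}R^{\pi'}(w)\Big).$$
Consider an ordered pair $(w,\tilde w)$. If $w\notin W_0$, then $b\ge A\sqrt T$ and Lemma 1(b) gives (2).

If $w\in W_0$, choose $\pi'\in\Pi_0$ within $1$ of the infimum at $\tilde w$. The target in Theorem 2 for $\pi'$ is at most $B$ at both $w$ and $\tilde w$. Lemma 1(c) gives (2).

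So $B$ is $1$-feasible, and Theorem 1 applies. ∎

### D.2 Proof of Corollary 3

**(a)** Let $\tilde w$ be the true instance, with bias $\tilde V$. Put
$$\tilde J=J_Q(\tilde\theta',\tilde\theta),\qquad H=\min\{\tilde V^2T,\,T/Q,\,1/\tilde J\},\qquad M=A(Q+F(\tilde V)+H).$$
We verify the general hypothesis of Theorem 1, with $\tilde b=Me^{\tilde s^2/2}$. The constants below do not depend on $A\ge1$.

Take $w$ with bias $V$. If $F(V)=\sqrt T$, Lemma 1(b) suffices. Otherwise $F(V)=V^2T+dT/\lambda$ and $F(\tilde V)\ge dT/\lambda$.

Let $E=\|\theta-\tilde\theta'\|^2$. Since $\|\theta'-\tilde\theta'\|^2\le\sigma^2d(s+\tilde s)^2/\lambda$,
$$TE\le C\big(V^2T+(s^2+\tilde s^2)\,dT/\lambda\big)\le C\min\big\{(b+\tilde b)/A,\ (1+\tilde s^2)\,b\big\}.\tag{10}$$
We bound $\Gamma_b=\Gamma_b(\theta,\tilde\theta)$ in three ways.

1. By Lemma 1 and (10), $\Gamma_b\le CT\|\theta-\tilde\theta\|^2\le C\tilde V^2T+C(b+\tilde b)/A$.
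2. Since $b\ge Q$, Lemma 1(b) gives $\Gamma_b\le C(1+T/Q)$.
3. Replacing $\tilde\theta'$ by $\theta$ changes each expression squared in $J_Q(\tilde\theta',\tilde\theta)$ by at most $C\sqrt E$, by Lemma 1(a). With $b\ge Q$ and (10), this gives
$$\tilde J\le2J_b(\theta,\tilde\theta)+CE\le C(1+\tilde s^2)\,b\,\big(J_b(\theta,\tilde\theta)+1/T\big).$$
Lemma 1(b) yields $\Gamma_b\le C+C(1+\tilde s^2)/\tilde J$.

Together, for large $A$,
$$\Gamma_b\le C(1+\tilde s^2)(1+H)+C(b+\tilde b)/A\le C(b+\tilde b)/A\le b\vee\tilde b.$$

**(b)** Let $\bar\phi=\mathbb E\phi(z,p_{\theta'}(z))$. Since $\theta'^\top\bar\phi=\mathbb E[\alpha'^\top x]/2\ge l_\alpha/2$, we have $\|\bar\phi\|\ge c$. Jensen's inequality gives
$$J_1(\theta',\theta'+VU)\ge V^2(U^\top\bar\phi)^2.$$
A coordinate of $U$ satisfies $\Pr(|U_1|\le t)\le C\sqrt d\,t$. Hence
$$\mathbb E_U\min\{V^2T,1/J_1\}\le\int_0^{V^2T}\frac{C\sqrt d}{V\sqrt v}\,dv\le C\sqrt{dT}.$$
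The left side is also at most $V^2T$, so it is at most $C\sqrt d\,F(V)$. Apply (a).

**(c)** The shift $a(\alpha',2\beta')$ leaves demand at $p_{\theta'}$ unchanged. It changes slopes by at most $2au_\beta\le Q^{-1/2}$. Thus $J_Q(\theta',\theta)=0$. Also $p_{\theta'}-p_\theta=ap_{\theta'}/(1+2a)$, so
$$\Gamma_Q(\theta',\theta)=T\rho\ge ca^2T.\tag{11}$$
The instances $(\theta',\theta')$ and $(\theta',\theta)$ have the same offline law. Lemma 3 with $b=Q$ gives the claim. ∎

### D.3 Proof of Corollary 4

Set $B=A\tau^{-2}(1/\lambda_x+dT/\lambda)$ on $W$ and $B=\infty$ elsewhere. Take $\kappa=1/d$.

For $w,\tilde w\in W$, put $\Delta=\tilde\theta-\theta$, $v=(\alpha,2\beta)$ and $a=(\tilde\beta-\beta)/(2\beta)$. Since $yp_\theta=-\alpha^\top x/(2\beta)$,
$$g=\mathbb E\big[((\tilde\alpha-\alpha-a\alpha)^\top x)^2\big]\ge\lambda_x\|\Delta-av\|^2.$$
Outside at most $2q$ coordinates, $\Delta$ equals $\tilde\theta'-\theta'$. Therefore $\tau|a|\|v\|\le\|\Delta-av\|+\|\tilde\theta'-\theta'\|$, and
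$$\|\Delta\|^2\le C\tau^{-2}\big(g/\lambda_x+d(s+\tilde s)^2/\lambda\big).$$
By Lemma 1(a), for large $A$,
$$\Gamma_b\le C\tau^{-2}\big(1/\lambda_x+(s+\tilde s)^2dT/\lambda\big)\le Be^{(s+\tilde s)^2/8}\le b\vee\tilde b.$$
Apply Theorem 1. ∎

## Appendix E. Proof of Proposition 1

Let $n=d-2$, $\sigma=1$, $y=1$, and $x=(1,e_i)$ with $i$ uniform on $\{1,\dots,n\}$.

**(a)** Take no log, $\beta=-1$, and $\alpha=(1,v/\sqrt n)$ with $v\in\{0,1\}^n$. All slopes agree, so $\rho=g/4$ and $\Gamma_b\le1/4$. Hence $B\equiv1$ is feasible.

Put the uniform prior on $v$. During the first $n^2$ periods, flipping $v_i$ changes the law of the history by KL divergence at most $1/2$. By Pinsker's inequality the two laws overlap in mass at least $1/2$. The flip moves the optimal price at context $i$ by $1/(2\sqrt n)$. Each of these periods therefore has Bayes regret at least $1/(32n)$, for a total of $n/32$.

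**(b)** Let
$$\Theta^\dagger=\{(\alpha_0,v,\beta):\ \alpha_0\in[2,3],\ \|v\|\le1,\ \beta\in[-2,-1]\}.$$
Put $\theta_0=(2,0,-1)$ and $\theta_1=(2+2a,0,-1-2a)$, with $a=T^{-1/4}$. For $b=\sqrt T/4$ we have $J_b(\theta_0,\theta_1)=0$, and $\Gamma_b\ge c\sqrt T$ as in (11). Either $R(\theta_0)>b$ or Lemma 3 applies. So every policy without a log satisfies
$$R(\theta_0)+R(\theta_1)\ge c\sqrt T-1.\tag{12}$$

Let the log contain $n$ observations at price $1$ for each context. Set $B=1$ at $(\theta_0,\theta_0)$ and at each $(\theta'_v,\theta_1)$, where $\theta'_v=(2,n^{-3/4}v,-1)$ and $v\in\{\pm1\}^n$. Set $B=\infty$ elsewhere.

Pairs with equal online parameters have $\Gamma_b=0$. The other pairs have $\omega^2=\sqrt n$, so $b\vee\tilde b\ge e^{\kappa\sqrt n/8}\ge CT$. Thus $B$ is $\kappa$-feasible.

The uniform mixture over $v$ of the offline laws has $\chi^2$-divergence
$$\cosh(n^{-1/2})^n-1\le e^{1/2}-1<1$$
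from the offline law under $\theta_0$. The two therefore overlap in mass at least $1/2$. Inequality (12) holds for each fixed log. Integrating it over the overlap shows that some instance with target $1$ has regret at least $(c\sqrt T-1)/4$. ∎
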